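\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Js}{J_{\rm soc}}
\newcommand{\Jw}{J_{\rm soc}^{\rm wo}}

\begin{document}

\title{A Short Proof of Asymptotic Social Optimality\\ in Robust Mean Field LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract} -- Wang, Huang and Zhang constructed decentralized control laws for $N$ linear-quadratic-Gaussian (LQG) agents facing a common adversarial drift, and bounded the worst-case loss per agent by $O(1/\sqrt N)$. We give a short proof of this theorem in their setting: the state weights are positive semidefinite, the cost is uniformly concave in the drift, the consistency equations are solvable, the closed loop is well defined, and the worst case is taken against a fixed control process. The proof rests on one exact identity for the social cost. It gives the better bound $O(1/N)$ and does not use their convexity assumption on the reduced problem. Under their stability conditions it also covers the infinite horizon, with a positive discount unless the noise vanishes. A finite-horizon example shows that the order $1/N$ is attained.

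\medskip
{\bf Index Terms} -- Mean field control, social optimum, model uncertainty, completion of squares.

\section{Introduction}

\subsection{Background and Motivation}

In mean field social control, many weakly coupled agents cooperate to minimize the sum of their costs. The basic question is how much is lost when each agent uses only its own state. For LQG models without uncertainty, Huang \emph{et al.} \cite{HCM12} obtained asymptotically optimal decentralized laws from person-by-person optimality. Arabneydi and Mahajan \cite{AM15,AM16} solved discrete-time teams by separating the population average from the deviations around it. A loss of $O(1/N)$ per agent was obtained in \cite{AM16}, and by Huang and Yang \cite{HY21} for controlled diffusions with indefinite weights. See \cite{DT18} for completion of squares in games of mean field type.

An uncertain drift may be treated as an opponent who pays a quadratic penalty \cite{BB95}. Huang and Huang \cite{HH17} studied mean field games with such a drift common to all agents. Wang, Huang and Zhang \cite{WHZ} studied the social problem and proved asymptotic robust optimality with rate $O(1/\sqrt N)$ over finite and infinite horizons (Theorems 2.4 and 3.2; our numbering follows the arXiv version). Xie \emph{et al.} \cite{XWH21} allowed indefinite state weights. Their direct approach also starts from forward-backward stochastic differential equations (FBSDEs). See \cite{LWZ22} for open- and closed-loop strategies and \cite{WL20} for local disturbances. The work closest to ours in method is that of Baharloo \emph{et al.} \cite{BAA20}. They combined the decomposition of \cite{AM15} with Isaacs' equation in a discrete-time model with local disturbances, and indicated a rate $1/N$ for an approximate feedback saddle point.

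\subsection{Challenge and Contribution}

The proof in \cite{WHZ} computes the worst drift for every competing control. This leaves a reduced problem governed by an FBSDE, whose cost has terms of both signs. One then needs convexity of that problem, a priori bounds on all competitors, approximation lemmas, and a duality computation for the cross terms.

We never compute a worst drift. Every competitor is tested against the same deterministic drift, and the proposed control is bounded against all drifts at once. Both bounds are read from the identity in Lemma \ref{lem:id}. The contributions, in the setting described in the abstract, are as follows.
(i) The five consistency equations of \cite{WHZ} are shown to reduce to two.
(ii) The optimality theorem is proved from It\^o's formula and the convexity of one quadratic form. The only outside result needed is the solvability of the standard regulator Riccati equation.
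(iii) The rate improves to $O(1/N)$, and convexity of the reduced problem is not assumed.
(iv) Under the stability conditions of \cite{WHZ}, the same argument treats the infinite horizon.

The decomposition into average and deviations is taken from \cite{AM15,BAA20}. Expanding a quadratic game about its saddle point is classical \cite{BB95}. What we add is their use in the problem of \cite{WHZ}, where the common drift cannot move the deviations.

\subsection{Organization and Notation}

Sections II and III treat the finite and the infinite horizon. Section IV gives an example, and Section V concludes. The Appendix covers an alternative description of the closed loop.

{\it Notation:} $|\cdot|$ is the Euclidean or Frobenius norm, and $|z|_M^2=z^\top Mz$. For a horizon $T$ and a discount rate $\rho\ge0$, put
\[
\|z\|_M^2=\E\int_0^Te^{-\rho t}|z(t)|_M^2\,dt,\qquad \|z\|=\|z\|_I .
\]
The filtration $\{\mathcal F_t\}$ is generated by all initial states and noises, and $L^2$ is the space of progressively measurable $z$ with $\|z\|<\infty$. We write $z^{(N)}=\frac1N\sum_{i=1}^Nz_i$. Constants $C$ do not depend on $N$.

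\section{Robust Social Control over a Finite Horizon}

Let $T<\infty$. In \cite{WHZ} the finite-horizon problem has $\rho=0$. We keep $\rho$ so that the formulas can be reused in Section III. For $1\le i\le N$, agent $i$ has state $x_i\in\mathbb R^n$ and cost $J_i$ given by
\begin{align}
dx_i&=(Ax_i+Bu_i+Gx^{(N)}+f)\,dt+\sigma\,dW_i,\label{eq:state}\\
2J_i(u,f)&=\|x_i-\Gamma x^{(N)}-\eta\|_Q^2+\|u_i\|_{R_1}^2-\|f\|_{R_2}^2+e^{-\rho T}\E|x_i(T)|_H^2 .\label{eq:cost}
\end{align}
The coefficients are constant, the $W_i$ are independent standard Brownian motions, and $u_i,f\in L^2$. Put $\Js=\sum_iJ_i$ and $\Jw(u)=\sup_{f\in L^2}\Js(u,f)$. As in \cite[Problem (P1)]{WHZ}, the process $u$ is held fixed in this supremum. The quantity to be estimated is the loss per agent against all centralized controls,
\[
\varepsilon_N(\hat u)=\frac1N\Jw(\hat u)-\frac1N\inf_{u\in L^2}\Jw(u).
\]

We keep the labels of \cite{WHZ} for the assumptions.

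\textbf{(A0)} The $x_i(0)$ are independent of one another and of the noises, $\E x_i(0)=\bar x_0$, and $\E|x_i(0)|^2\le C_0$.

\textbf{(A1)} $Q\ge0$, $H\ge0$, $R_1>0$ and $R_2>0$.

\textbf{(A2$'$)} For fixed $u$, the map $f\mapsto-\Js(u,f)$ is uniformly convex on $L^2$.

Throughout,
\[
F=A+G,\quad S=BR_1^{-1}B^\top,\quad Q_\Gamma=(I-\Gamma)^\top Q(I-\Gamma),\quad \bar\eta=(I-\Gamma)^\top Q\eta .
\]

\subsection{The Effect of the Uncertain Drift}

Define
\[
(\Lambda g)(t)=\int_0^te^{F(t-s)}g(s)\,ds,\qquad
q(y)=\|y\|_{Q_\Gamma}^2+e^{-\rho T}\E|y(T)|_H^2\ge0 .
\]
Adding $g$ to the drift adds $\Lambda g$ to every state. Hence the quadratic part of $-\frac2N\Js$ in the drift is $\|g\|_{R_2}^2-q(\Lambda g)$, and (A2$'$) says that for some $\delta\in(0,1)$,
\begin{equation}\label{eq:gain}
q(\Lambda g)\le(1-\delta)\|g\|_{R_2}^2,\qquad g\in L^2 .
\end{equation}
One $\delta$ serves for all $N$: for deterministic $g$ the inequality does not involve $N$, and for random $g$ it then holds path by path.

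\subsection{The Decentralized Strategy}

We recall the law of \cite{WHZ}. It uses the symmetric solutions of
\begin{align}
\dot K&=\rho K-A^\top K-KA+KSK-Q, & K(T)&=H,\label{eq:K}\\
\dot P&=\rho P-F^\top P-PF+PR_2^{-1}P+Q_\Gamma, & P(T)&=-H.\label{eq:P}
\end{align}
Under (A1), the regulator equation (\ref{eq:K}) has a unique solution on $[0,T]$ \cite{AM90}. Put $L=R_1^{-1}B^\top K$, $\bar A=A-BL$ and $\bar G=G-R_2^{-1}P$. With the abbreviations $p=P\bar x+\bar s$ and $k=K\bar x+\varphi$, the consistency equations of \cite{WHZ} are
\begin{equation}\label{eq:five}
\left\{\begin{aligned}
\dot{\bar x}&=F\bar x-S(k-Pl)-R_2^{-1}p, &\bar x(0)&=\bar x_0,\\
\dot l&=(A+\bar G)l+R_2^{-1}(v+p), & l(0)&=0,\\
\dot{\bar s}&=\rho\bar s-(A+\bar G)^\top\bar s+PS(k-Pl)-\bar\eta, &\bar s(T)&=0,\\
\dot\varphi&=\rho\varphi-\bar A^\top\varphi-K(SPl+\bar G\bar x-R_2^{-1}\bar s)\\
&\quad+(Q-Q_\Gamma)\bar x+\bar\eta+PR_2^{-1}p-\bar G^\top v, &\varphi(T)&=0,\\
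\dot v&=\rho v-(A+\bar G)^\top v-Q_\Gamma\bar x+\bar\eta+PR_2^{-1}p,\quad & v(T)&=H\bar x(T).
\end{aligned}\right.
\end{equation}
The law is $u_i=-R_1^{-1}B^\top(Kx_i-Pl+\varphi)$. The next assumption says that it is defined; uniqueness will not be needed.

\textbf{(A3)} Equations (\ref{eq:P}) and (\ref{eq:five}) have a solution on $[0,T]$.

\begin{lemma}\label{lem:two}
Let (A1) and (A3) hold, and put $\bar u=-R_1^{-1}B^\top v$ and $\bar f=R_2^{-1}v$. Then $l=0$ and $k=v=-p$. Consequently
\begin{equation}\label{eq:two}
\dot{\bar x}=F\bar x+B\bar u+\bar f,\qquad
\dot v=\rho v-F^\top v-Q_\Gamma\bar x+\bar\eta,
\end{equation}
and the law of \cite{WHZ} is
\begin{equation}\label{eq:law}
u_i=\bar u-L(x_i-\bar x).
\end{equation}
\end{lemma}

\emph{Proof.} Differentiating $p$ and $k$ by means of (\ref{eq:K})--(\ref{eq:five}) gives
\[
\dot p=\rho p-F^\top p+Q_\Gamma\bar x-\bar\eta,\qquad
\dot k=\rho k-A^\top k-\bar G^\top v-Q_\Gamma\bar x+\bar\eta+PR_2^{-1}p .
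\]
Combining these with the equation for $v$, we get
\begin{equation}\label{eq:hom}
\frac d{dt}(k-v)=(\rho I-A)^\top(k-v),\qquad
\frac d{dt}(v+p)=(\rho I-A-\bar G)^\top(v+p).
\end{equation}
Both $k-v$ and $v+p$ vanish at $T$, hence everywhere. The equation for $l$ then gives $l=0$, and substitution gives (\ref{eq:two}) and (\ref{eq:law}). \hfill$\Box$

The relation $k=v$ also appears in the proof of \cite[Lemma 2.5]{WHZ}.

To obtain a control process, one runs the law (\ref{eq:law}) in (\ref{eq:state}) with some drift $\hat f=\bar f+\hat g$. Call the resulting states and controls $\hat x_i$ and $\hat u_i$. By (\ref{eq:two}), the error $\xi=\hat x^{(N)}-\bar x$ satisfies
\begin{equation}\label{eq:xi}
d\xi=[(F-BL)\xi+\hat g]\,dt+\sigma\,dW^{(N)},\qquad \xi(0)=x^{(N)}(0)-\bar x_0 .
\end{equation}
The choice in \cite{WHZ} is $\hat f=-R_2^{-1}(P\hat x^{(N)}+\hat s)$, where $\hat s$ solves a backward equation. In terms of $\chi=\hat s-\bar s$ and a martingale $M$, this reads
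\begin{equation}\label{eq:chi}
\hat g=-R_2^{-1}(P\xi+\chi),\qquad
d\chi=[(\rho I-A-\bar G)^\top\chi+PSK\xi]\,dt+dM,\quad \chi(T)=0 .
\end{equation}
Assumption (A4) of \cite{WHZ} provides a solution $\tilde P$ of a further Riccati equation, and the closed loop is solved there as $\chi=\tilde P\xi$. We allow either description.

\textbf{(C1)} $\hat g=D\xi$, where $D$ is a continuous deterministic matrix function independent of $N$.

\textbf{(C2)} For each $N$, (\ref{eq:xi})--(\ref{eq:chi}) has exactly one solution in $L^2$, and $\hat g$ is taken from it.

Thus (A4) gives (C1) with $D=-R_2^{-1}(P+\tilde P)$. The choice $D=0$ is also allowed, and needs no counterpart of (A4).

\begin{remark}\label{rem:sign}
We include (C2) because of a sign. In the arXiv version of \cite{WHZ}, the term $PSK$ enters the equation for $\chi$, and hence (A4), with the sign opposite to the one in (\ref{eq:chi}). Case (C1) covers $\chi=\tilde P\xi$ for either sign. If one instead takes the backward equation as the definition of the closed loop, then (C2) says only that this closed loop is well defined. We do not claim that the printed (A4) implies (C2).
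\end{remark}

\subsection{Asymptotic Optimality}

For arbitrary $u,f\in L^2$, set
\[
z_i=x_i-x^{(N)},\quad w_i=u_i-u^{(N)},\qquad
y=x^{(N)}-\bar x,\quad a=u^{(N)}-\bar u,\quad g=f-\bar f .
\]
By (\ref{eq:state}) and (\ref{eq:two}),
\begin{equation}\label{eq:zy}
dz_i=(Az_i+Bw_i)\,dt+\sigma\,d(W_i-W^{(N)}),\qquad
dy=(Fy+Ba+g)\,dt+\sigma\,dW^{(N)} .
\end{equation}
In particular, $z_i$ does not depend on $f$.

\begin{lemma}\label{lem:id}
Let (A0), (A1) and (A3) hold. There is a number $c_N$ such that, for all $u,f\in L^2$,
\begin{equation}\label{eq:id}
\frac2N\Js(u,f)=c_N+\frac1N\sum_{i=1}^N\|w_i+Lz_i\|_{R_1}^2+\|a\|_{R_1}^2+q(y)-\|g\|_{R_2}^2 .
\end{equation}
\end{lemma}

\emph{Proof.} Since $\sum_iz_i=0$ and $\sum_iw_i=0$, we have $\frac2N\Js=\frac1N\sum_iJ_i^{\rm dev}+J^{\rm av}$, where
\begin{align*}
J_i^{\rm dev}&=\|z_i\|_Q^2+\|w_i\|_{R_1}^2+e^{-\rho T}\E|z_i(T)|_H^2,\\
J^{\rm av}&=\|(I-\Gamma)(\bar x+y)-\eta\|_Q^2+\|\bar u+a\|_{R_1}^2-\|\bar f+g\|_{R_2}^2
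+e^{-\rho T}\E|\bar x(T)+y(T)|_H^2 .
\end{align*}
It\^o's formula for $e^{-\rho t}|z_i|_K^2$, together with (\ref{eq:K}), gives
\[
J_i^{\rm dev}=\|w_i+Lz_i\|_{R_1}^2+\E|z_i(0)|_{K(0)}^2
+\Big(1-\frac1N\Big)\int_0^Te^{-\rho t}\,{\rm tr}(\sigma^\top K\sigma)\,dt .
\]
The last two terms do not depend on $(u,f)$.

Now expand $J^{\rm av}$ in $(y,a,g)$. The constant part does not depend on $(u,f)$, and the quadratic part is $q(y)+\|a\|_{R_1}^2-\|g\|_{R_2}^2$. Since $R_1\bar u=-B^\top v$, $R_2\bar f=v$ and $H\bar x(T)=v(T)$, the linear part is twice
\[
\E\int_0^Te^{-\rho t}\big[(Q_\Gamma\bar x-\bar\eta)^\top y-v^\top(Ba+g)\big]dt+e^{-\rho T}\E[v(T)^\top y(T)] .
\]
By (\ref{eq:two}) and (\ref{eq:zy}), the integrand is minus the drift of $e^{-\rho t}v^\top y$. So this expression equals $v(0)^\top\E y(0)=0$. \hfill$\Box$

The next theorem contains Theorem 2.4 of \cite{WHZ}.

\begin{theorem}\label{thm:fin}
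Let (A0), (A1), (A2$'$) and (A3) hold, and let $\hat u$ be generated by the law (\ref{eq:law}) as in (C1) or (C2). Then $0\le\varepsilon_N(\hat u)\le C/N$.
\end{theorem}

\emph{Proof.} For any $u$, take $f=\bar f$. The only negative term in (\ref{eq:id}) vanishes, so $\frac2N\Jw(u)\ge c_N$.

Next take $u=\hat u$ and any $f$. By (\ref{eq:law}), $a=-L\xi$. Also $w_i+Lz_i=0$, because this holds for $f=\hat f$ and neither term depends on $f$. Since $y=\xi$ when $g=\hat g$, we have $y=\Lambda g+(\xi-\Lambda\hat g)$. Convexity of the quadratic form $q$ and (\ref{eq:gain}) give
\[
q(y)\le\frac{q(\Lambda g)}{1-\delta}+\frac{q(\xi-\Lambda\hat g)}{\delta}
\le\|g\|_{R_2}^2+\frac2\delta\big(q(\xi)+\|\hat g\|_{R_2}^2\big).
\]
Insert this in (\ref{eq:id}). The terms in $g$ cancel, and comparison with the lower bound $c_N$ yields
\begin{equation}\label{eq:gap}
0\le\varepsilon_N(\hat u)\le\frac12\|L\xi\|_{R_1}^2+\frac1\delta\big(q(\xi)+\|\hat g\|_{R_2}^2\big).
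\end{equation}

Under (C1), let $\Phi$ be the transition matrix of $F-BL+D$. By (\ref{eq:xi}), (A0) and the It\^o isometry,
\begin{equation}\label{eq:var}
\E|\xi(t)|^2\le\frac1N\Big(C_0|\Phi(t,0)|^2+\int_0^t|\Phi(t,s)\sigma|^2ds\Big).
\end{equation}
Hence the right side of (\ref{eq:gap}) is at most $C/N$. Under (C2), the same bound follows from the scaling argument in the Appendix. \hfill$\Box$

\section{Robust Social Control over an Infinite Horizon}

Let $T=\infty$, and delete all terminal costs and terminal conditions. As in \cite[Theorem 3.2]{WHZ}, we assume throughout this section that $A-\frac\rho2I$ is Hurwitz, and we use the following conditions.

\textbf{(A5)} For fixed $u$, the map $f\mapsto-\Js(u,f)$ is uniformly convex on $L^2$.

\textbf{(A6)} $F-\frac\rho2I$ is Hurwitz.

We also take $\rho>0$ or $\sigma=0$. In the remaining case the problem is void: if $\rho=0$ and $x,u,f\in L^2$, It\^o's formula gives $\E|x_i(t)|^2\ge|\sigma|^2t-{\rm const}$, which forces $\sigma=0$.

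By the two Hurwitz conditions, inputs in $L^2$ produce $x^{(N)}$ and $z_i$, and hence $x_i$, in $L^2$. The admissible class of \cite{WHZ} asks only that the states be in $L^2$. This gives the same $\varepsilon_N$, because $u\notin L^2$ has $\Js(u,0)=+\infty$, while an admissible $f\notin L^2$ earns $-\infty$ against $u\in L^2$. As before, (A5) gives (\ref{eq:gain}).

\subsection{The Decentralized Strategy}

Now $K$ and $P$ are constant symmetric solutions of (\ref{eq:K}) and (\ref{eq:P}). Since $A-\frac\rho2I$ is Hurwitz, under (A1) there is a unique such $K\ge0$, and it makes $\bar A-\frac\rho2I$ Hurwitz \cite{AM90}. We use this $K$.

\textbf{(A7)} The matrix $P$ exists, and (\ref{eq:five}) has a solution in $L^2$.

The infinite-horizon system printed in \cite{WHZ} lacks the term $-PSPl$ in the equation for $\bar s$. The next lemma holds with or without it.

\begin{lemma}\label{lem:inf}
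Under (A1) and (A7), the conclusions of Lemma \ref{lem:two} hold on $[0,\infty)$.
\end{lemma}

\emph{Proof.} By (\ref{eq:hom}), $\theta=e^{-\rho t/2}(k-v)$ solves $\dot\theta=-(A-\frac\rho2I)^\top\theta$. Nonzero solutions grow exponentially, and $\theta$ is square integrable. Hence $k=v$.

Put $\kappa=1$ if the term $-PSPl$ is omitted, and $\kappa=0$ otherwise. The second equation in (\ref{eq:hom}) gains the term $\kappa PSPl$, so
\[
\frac d{dt}\big[e^{-\rho t}l^\top(v+p)\big]=e^{-\rho t}\big(|v+p|_{R_2^{-1}}^2+\kappa|Pl|_S^2\big)\ge0 .
\]
The bracket starts at zero, is nondecreasing, and is integrable on $[0,\infty)$. It therefore vanishes identically. Thus $v+p=0$, and then $l=0$. \hfill$\Box$

\subsection{Asymptotic Optimality}

In (C1) we now require that $D$ be constant and that $F-BL+D-\frac\rho2I$ be Hurwitz. For $D=-R_2^{-1}(P+\tilde P)$ this matrix is $\bar A+\bar G-R_2^{-1}\tilde P-\frac\rho2I$, whose stability is part of assumption (A8) of \cite{WHZ}. We use nothing else from (A8). The next theorem therefore contains Theorem 3.2 of \cite{WHZ}.

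\begin{theorem}\label{thm:inf}
Let (A0), (A1) and (A5)--(A7) hold, let $A-\frac\rho2I$ be Hurwitz, and let $\rho>0$ or $\sigma=0$. Let $\hat u$ be generated by the law (\ref{eq:law}) as in (C1), with the stability requirement above, or as in (C2). Then $0\le\varepsilon_N(\hat u)\le C/N$.
\end{theorem}

\emph{Proof.} Under (C1), integrating (\ref{eq:var}) gives
\[
\|\xi\|^2\le\frac1N\Big(C_0+\int_0^\infty e^{-\rho s}|\sigma|^2ds\Big)\int_0^\infty e^{-\rho t}|\Phi(t,0)|^2dt .
\]
So $\|\xi\|^2+\|\hat g\|^2\le C/N$. Under (C2) this bound is proved in the Appendix. In the closed loop, $z_i$ has drift $\bar Az_i$ and so lies in $L^2$. Hence $\hat u_i=\bar u-L(z_i+\xi)\in L^2$.

For any $u,f\in L^2$, the function $e^{-\rho t}\E(|z_i|^2+|y|^2+|v|^2)$ is integrable, so it tends to zero along some sequence $t_j\to\infty$. Using Lemma \ref{lem:inf}, apply the two It\^o formulas in the proof of Lemma \ref{lem:id} on $[0,t_j]$. The terms at $t_j$ vanish in the limit, and (\ref{eq:id}) follows. The derivation of (\ref{eq:gap}) is then unchanged, and (\ref{eq:gap}) gives the result. \hfill$\Box$

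\section{An Example}

Take scalar agents with $A=G=H=\eta=\rho=0$, $B=Q=R_1=\Gamma=\sigma=T=1$, $x_i(0)=0$, and any $R_2>0$. Then $q=0$, $P=\tilde P=0$ and $K(t)=\tanh(1-t)$. By Lemma \ref{lem:two}, the only solution of (\ref{eq:five}) is zero. The worst drift is zero for every $u$, so the reduced problem is convex and all hypotheses of \cite[Theorem 2.4]{WHZ} hold.

By (\ref{eq:id}), the centralized control $u_i=-Kz_i$ attains the lower bound $c_N$, and $\varepsilon_N(\hat u)=\frac12\|K\xi\|^2$. Since $d\xi=-K\xi\,dt+dW^{(N)}$,
\[
\varepsilon_N(\hat u)=\frac1{2N}\int_0^1\sinh^2\tau\,(\tanh1-\tanh\tau)\,d\tau
=\frac{2\ln\cosh1-\tanh1}{4N}\approx\frac{0.0265}{N}.
\]
Thus the order in Theorem \ref{thm:fin} cannot be improved.

The example also shows why the control process must be held fixed in the supremum. Suppose that $u_i=-Kx_i$ were recomputed for each drift. The drift $f=\lambda(1+tK)$ would give $\E x_i(t)=\lambda t$, and so
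\[
\frac2N\Js\ge\lambda^2\int_0^1\big[(tK)^2-R_2(1+tK)^2\big]dt .
\]
For small $R_2$ this tends to $+\infty$ with $\lambda$. That variant of the theorem is therefore false without further assumptions.

\section{Concluding Remarks}

A common drift moves only the population average. The law (\ref{eq:law}) is exactly optimal for the deviations, and it keeps the average within $O(1/\sqrt N)$ of a deterministic saddle point. The cost has no linear term at that point, so the loss is $O(1/N)$. Both bounds use $q\ge0$, and the argument as written does not cover the indefinite weights of \cite{XWH21}.

\appendix[The Closed-Loop Estimate under (C2)]

This appendix is not needed under (C1). We show that (A0) and (C2) imply $\|\xi\|^2+\|\chi\|^2\le C/N$, for $T\le\infty$. Then $\|\hat g\|^2\le C/N$, and for $T<\infty$ the integral form of (\ref{eq:xi}) gives $\E|\xi(T)|^2\le C/N$.

\emph{Proof.} Put $\zeta=(\xi,\chi)$ and $V=\sqrt N\,W^{(N)}$, a standard Brownian motion. The system (\ref{eq:xi})--(\ref{eq:chi}) has the form
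\[
d\zeta=\mathbb A(t)\zeta\,dt+(N^{-1/2}\sigma\,dV,\ dM),
\]
with $\chi(T)=0$ if $T<\infty$. We use only that $\mathbb A$ is bounded, deterministic and independent of $N$. By (C2), the homogeneous system, in which $\xi(0)$ and $\sigma$ are replaced by zero, has only the zero solution in $L^2$.

Let $\{\mathcal G_t\}$ be the filtration of $V$, and put $\zeta^0(t)=\E[\zeta(t)|\mathcal F_0]$ and $\zeta^1(t)=\E[\zeta(t)|\mathcal G_t]$. The increments of $V$ after time $s$ are independent of $\mathcal F_s$. Hence $\E[\zeta(s)|\mathcal G_t]=\zeta^1(s)$ for $s\le t$, and $\E[M(t)|\mathcal G_t]$ is again an $\{\mathcal F_t\}$-martingale. Conditioning the integral equations shows that $\zeta^0$ solves the system without noise, with initial value $\xi(0)$. Likewise $\zeta^1$ solves it with noise, with initial value $\E\xi(0)=0$. By uniqueness, $\zeta=\zeta^0+\zeta^1$.

The deterministic $L^2$ solutions of $\dot\zeta=\mathbb A\zeta$, with $\chi(T)=0$ if $T<\infty$, form a finite-dimensional space independent of $N$. On this space the linear map $\zeta\mapsto\xi(0)$ is injective. Applying this to the paths of $\zeta^0$ gives $\|\zeta^0\|^2\le C\,\E|\xi(0)|^2\le C/N$.

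Finally, write $\sqrt N\zeta^1=\Theta_N(V)$ with a nonanticipative functional $\Theta_N$. This process solves the system with $\xi(0)=0$ and noise $\sigma\,dV$, in which $N$ no longer appears. Since $V$ is a standard Brownian motion, $\Theta_1(V)$ solves the same system. By uniqueness the two agree, so $N\|\zeta^1\|^2$ does not depend on $N$. \hfill$\Box$

\end{document}
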